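\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\gopt}{\gamma_{\mathrm{opt}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Regret-optimal control beyond the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study dynamic regret in linear-quadratic control of time-varying systems. Goel and Hassibi characterized the smallest $\gopt$ for which a causal controller can guarantee regret at most $\gopt^2\|w\|^2$ on every disturbance $w$. We show that the guarantee at any level $\gopt^2+\delta$ can be kept, with no additive term, by a controller which also matches the best of any $M$ given causal policies up to $O(1/\delta+\log M)\max_t|w_t|^2$. The policies are arbitrary and no bound on the disturbance is assumed. The implied constant is explicit, and is independent of the horizon under standard stabilizability conditions. In scalar time-invariant systems, both terms are optimal up to an absolute constant. The slack $\delta$ cannot be removed: in time-invariant systems, every exactly regret-optimal controller has linear regret on a periodic disturbance on which ours has bounded regret. We obtain the same guarantees for the competitive ratio, which extends the best-of-both-worlds theorem of Goel, Agarwal, Singh and Hazan to known time-varying systems.
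\end{abstract}

\section{Introduction}
Every method for controlling a disturbed system rests on some view of the disturbance $w$. The $H_2$ controller treats it as white noise, and the $H_\infty$ controller treats it as an opponent. Goel and Hassibi \cite{GH20} proposed judging a controller by its \emph{dynamic regret}
\[
\Reg(w)=\cost(w,u)-\min_{u'}\cost(w,u'),
\]
the amount it loses by not knowing $w$ in advance. For linear time-varying systems with quadratic costs, they reduced to $H_\infty$ control the problem of finding a causal controller such that
\begin{equation}\label{eq:old}
\Reg(w)\le\gamma^2\|w\|^2\qquad\text{for all }w.
\end{equation}
This gives a controller at every level $\gamma$ above a threshold $\gopt$, which is located by bisection.

The threshold cannot be lowered, even by nonlinear controllers. However, the bound \eqref{eq:old} sees only the energy of the disturbance. A periodic disturbance is perfectly predictable after one period, but its energy grows linearly with the horizon. We will see that the regret of an exactly regret-optimal controller can be forced to grow linearly too.

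Online learning offers a different bargain. A learning controller can match the best policy in a class, and so exploit structure in $w$, at the price of an additive term of order at least $W^2$, where $W$ bounds the individual disturbances. Putting the regret-optimal controller in the class does not recover \eqref{eq:old} near the threshold. On a short burst, $W^2$ and $\|w\|^2$ have the same order, and in a stabilizable time-invariant system it is short bursts which determine $\gopt$.

In this paper we show that one controller can have both guarantees, at every level $\gamma>\gopt$, and we determine how the additive term must grow as $\gamma$ approaches $\gopt$.

\subsection{Contributions of this paper}
Our main result (Theorem \ref{thm:main}) takes any linear time-varying system, any causal policies $\pi_1,\pi_2,\dots$ with prior weights $p_i$, and any $0<\delta\le\alpha^2$. It produces a controller which satisfies, for all $w$,
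\[
\Reg(w)\le\min\Big\{(\gopt^2+\delta)\|w\|^2,\ \
\inf_i\Big[\Reg_{\pi_i}(w)+\alpha\beta\Big(\frac{1700\,\alpha^2}{\delta}+200\log\frac1{p_i}\Big)\|w\|_\infty^2\Big]\Big\}.
\]
The constants $\alpha$ and $\beta$ measure how strongly the optimal noncausal controller depends on the future (Section \ref{sec:memory}). The first term of the minimum is the guarantee of \cite{GH20} at level $\gamma^2=\gopt^2+\delta$. The second can be smaller by a factor proportional to the horizon. For example, it lets us replace the energy of $w$ by $\sum_t|w_t-w_{t-q}|^2$, for the best period $q$ in hindsight (Corollary \ref{cor:periodic}).

We prove matching lower bounds for time-invariant systems (Theorem \ref{thm:lower}). The factor $1/\delta$ is necessary in every such system with nonzero optimal regret, so no result of this kind holds at $\delta=0$. In scalar systems with $M$ policies, the optimal additive term has order $\alpha\beta(\alpha^2/\delta+\log M)$, up to absolute constants. Linear controllers cannot achieve both guarantees, even when the only policy to be matched is the $H_2$ controller.

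The same theorem yields a controller whose competitive ratio is within $\delta$ of optimal, with no additive term, and whose policy regret is bounded for finite classes and logarithmic for parametric ones (Corollary \ref{cor:cr}).

\subsection{Related work}
Our results connect worst-case synthesis with online learning. We describe the closest work on each side.

\medskip\noindent\textbf{Regret-optimal and competitive control.}
The framework of \cite{GH20} was developed further in \cite{GH23}. Sabag et al.\ \cite{SGLH} solved the time-invariant case in closed form through the Nehari problem, and showed that nonlinear controllers cannot improve $\gopt$. Other versions treat the competitive ratio \cite{GHcomp,SLH}, pathlength \cite{GHpath}, pointwise bounds and constraints \cite{DSZ,Martin}, preview \cite{LS}, and distributional drift \cite{FB}. Each optimizes a single criterion fixed in advance. We use a regret-optimal controller as a subroutine.

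\medskip\noindent\textbf{Policy regret.}
Regret against a class of linear policies is $\tilde O(\sqrt T)$ for convex costs \cite{ABHKS} and polylogarithmic for quadratic or strongly convex costs \cite{FS,Sim}. Xu \cite{Xu} recently proved a horizon-independent $O(\log M)$ bound against $M$ general policies, and deduced logarithmic bounds for state feedback by covering. That result allows adversarial strongly convex costs, which we do not. It concerns time-invariant dynamics, bounded disturbances, and policies whose trajectories stay a bounded distance apart. Our aggregation step rests on the same principle, that the curvature gained by averaging pays for the memory of the system. We prove a version for known quadratic costs which needs none of these three conditions. None of these works gives \eqref{eq:old} near $\gopt$.

\medskip\noindent\textbf{Simultaneous guarantees.}
The closest result is due to Goel, Agarwal, Singh and Hazan \cite{GASH}. For time-invariant systems with $|w_t|\le W$, they show that a low-regret learner attains the optimal competitive ratio up to an additive $W^2\,\mathrm{polylog}(T)$. They also treat unknown dynamics, and they leave time-varying systems open. We settle the time-varying case for known dynamics, and exchange the additive term for an arbitrarily small increase in the ratio. Li et al.\ \cite{Li} balance robustness against consistency with untrusted forecasts and ask for a tight tradeoff; we give one in which consistency is measured additively. Hassibi and Kailath \cite{HK} used nonlinear filters to improve average performance under an $H_\infty$ constraint; see \cite{Malik} for linear mixed $H_2/H_\infty$ control.

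We borrow several ideas from online learning. These are exponential weights \cite{Vovk}, clipping to a scale found by doubling (as in \cite{Ger}), and trusting a challenger according to its accumulated lead over a baseline \cite{EKMW,KP,DM}. The main new ingredient is a way of blending two controllers which preserves an energy gain against disturbances of unbounded size (Lemma \ref{lem:blend}).

\section{Preliminaries}
The system and cost are
\begin{gather*}
x_{t+1}=A_tx_t+B_{u,t}u_t+B_{w,t}w_t,\qquad x_0=0,\\
\cost(w,u)=x_T^\top Q_Tx_T+\sum_{t=0}^{T-1}\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big),
\end{gather*}
where $Q_t\succeq0$, $R_t\succ0$, and all matrices are known. We write $|\cdot|$ for the Euclidean norm of a vector. For a signal we put $\|w\|^2=\sum_t|w_t|^2$ and $\|w\|_\infty=\max_t|w_t|$, and we set $w_t=0$ for $t<0$. Matrices carry the operator norm.

A policy is \emph{causal} if $u_t$ is a function of $w_0,\dots,w_t$. We write $\Reg_\pi(w)$ for the regret of a policy $\pi$ along its own trajectory. Since the cost is convex in $u$, averaging a randomized policy does not increase its expected regret, so we consider only deterministic policies.

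\subsection{Regret-optimal control}
Let $\gopt$ be the infimum of the levels $\gamma$ at which some causal policy satisfies \eqref{eq:old}. We strengthen the regret-suboptimal problem of \cite{GH20} as follows.

\begin{problem}[Regret-suboptimal control with reference policies]\label{prob}
Given $\delta>0$ and causal policies $\pi_1,\pi_2,\dots$, find a causal controller such that, for all $w$ and all $i$,
\begin{align}
\Reg(w)&\le(\gopt^2+\delta)\|w\|^2,\label{eq:robust}\\
\Reg(w)&\le\Reg_{\pi_i}(w)+C_i\|w\|_\infty^2,\label{eq:adapt}
\end{align}
with the constants $C_i$ as small as possible.
\end{problem}

The offline cost cancels in \eqref{eq:adapt}, which is therefore a bound on policy regret.

\subsection{The optimal noncausal controller}
Starting from $P_T=Q_T$, define
\begin{gather*}
H_t=R_t+B_{u,t}^\top P_{t+1}B_{u,t},\qquad
\bar A_t=A_t-B_{u,t}H_t^{-1}B_{u,t}^\top P_{t+1}A_t,\\
P_t=Q_t+A_t^\top P_{t+1}\bar A_t .
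\end{gather*}
We describe a control action by its deviation $v_t$ from the $H_2$-optimal action:
\begin{equation}\label{eq:uv}
u_t=-H_t^{-1}B_{u,t}^\top P_{t+1}(A_tx_t+B_{w,t}w_t)+H_t^{-1/2}v_t .
\end{equation}
Then $u$ is a causal function of $w$ if and only if $v$ is. Let $N$ be the strictly upper block-triangular matrix with
\[
N_{s,t}=-H_s^{-1/2}B_{u,s}^\top\bar A_{s+1}^\top\cdots\bar A_t^\top P_{t+1}B_{w,t}\qquad(s<t).
\]
The following identity is known \cite{FS,GHpower,SGLH}. It turns regret minimization into the problem of predicting $Nw$.

\begin{lemma}\label{lem:identity}
For every control sequence, $\Reg(w)=\|v-Nw\|^2$.
\end{lemma}
\begin{proof}
Fix $w$. By backward induction, the optimal cost-to-go is $V_t(x)=x^\top P_tx+2\zeta_t^\top x+\text{const}$, where $\zeta_T=0$ and $\zeta_t=\bar A_t^\top(P_{t+1}B_{w,t}w_t+\zeta_{t+1})$. Completing the square in $u_t$ gives
\[
x_t^\top Q_tx_t+u_t^\top R_tu_t+V_{t+1}(x_{t+1})-V_t(x_t)=\big|v_t+H_t^{-1/2}B_{u,t}^\top\zeta_{t+1}\big|^2=|v_t-(Nw)_t|^2 .
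\]
Now sum over $t$.
\end{proof}

Let $\Gamma_\tau$ be the submatrix of $N$ with rows $s\le\tau$ and columns $t>\tau$.

\begin{theorem}[Arveson's distance formula \cite{Arv}]
The minimum of $\|\K-N\|$ over block lower-triangular matrices $\K$ equals $\max_\tau\|\Gamma_\tau\|$.
\end{theorem}

A causal policy satisfying \eqref{eq:old} must play $v=0$ when $w=0$. If $w$ vanishes through time $\tau$, its regret is therefore at least $\|\Gamma_\tau w_{>\tau}\|^2$; this is the argument of \cite{SGLH}. Hence $\gopt=\max_\tau\|\Gamma_\tau\|$. We fix a lower-triangular $\K$ with $\|\K-N\|=\gopt$, so that $v=\K w$ is a regret-optimal controller.

\subsection{The memory of the system}\label{sec:memory}
Choose numbers $a_k\ge0$ with $\|N_{s,s+k}\|\le a_k$ for all $s$, and define
\[
\alpha=\sum_{k\ge1}a_k,\qquad\beta=\sum_{k\ge1}ka_k,\qquad b_k=\sum_{l>k}a_l .
\]
On a finite horizon we can always arrange that $0<\alpha\le\beta<\infty$. We often use Young's inequality: a block matrix with $\|X_{s,t}\|\le m_{t-s}$ has norm at most $\sum_km_k$. We also use
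\begin{equation}\label{eq:cut}
\gopt\le\|N\|\le\alpha=b_0,\qquad\sum_{k\ge0}b_k=\beta,\qquad\sum_{s\le\tau<t}a_{t-s}\le\beta\quad\text{for every }\tau .
\end{equation}

Call the system \emph{$\Lambda$-regular}, where $\Lambda>1$, if $A_t,B_{u,t},B_{w,t},P_t$ have norm at most $\Lambda$ and $\Lambda^{-1}I\preceq Q_t,R_t\preceq\Lambda I$ for all $t$, including $Q_T$. The bound on $P_t$ expresses uniform stabilizability. In this case
\[
\bar A_t^\top P_{t+1}\bar A_t\preceq P_t-Q_t\preceq\rho^2P_t,\qquad\rho^2=1-\Lambda^{-2},
\]
so $\|\bar A_t\cdots\bar A_{s+1}\|\le\Lambda\rho^{t-s}$. We may then take $a_k$ proportional to $\rho^k$, and $\alpha$ and $\beta$ depend only on $\Lambda$. Our main theorem does not require regularity.

\section{The hedged controller}\label{sec:controller}
We solve Problem \ref{prob} in two stages. We first merge the reference policies into a single proposal $\hat v_t$. We then blend this proposal with $\K$, giving it more weight as its observed regret falls further below the energy budget.

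The difficulty is that the loss of an action depends on future disturbances, which may be far larger than anything seen so far. Moreover, $\K$ may have a much longer memory than the system, and its individual actions need not be small. We therefore do not simply average its output with $\hat v_t$. We attenuate both the \emph{input} and the \emph{output} of $\K$ by a factor $c_t$, and we shrink its internal state whenever the scale of the disturbance jumps. The errors caused by varying $c_t$ then depend only on $N$.

\medskip\noindent\textbf{Epochs.}
Epoch $I_0$, which may be empty, consists of the times before the first nonzero disturbance. On it we set $W_0=0$, $\hat v_t=0$ and $c_t=1$. For $j\ge1$, epoch $I_j$ starts at the first time $t$ with $|w_t|>W_{j-1}$, and we set $W_j=2|w_t|$. Thus $|w_t|\le W_j$ throughout $I_j$.

For $s\le t$ in the same epoch, the part of the error of $\hat v_s$ which is visible at time $t$ is
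\[
r_{s|t}=\hat v_s-\sum_{s<t'\le t}N_{s,t'}w_{t'} .
\]
In the next two steps, $t\in I_j$ with $j\ge1$, and all sums over time are restricted to $I_j$.

\medskip\noindent\textbf{Aggregation.}
Let $v^i_t$ be the action of $\pi_i$ in the coordinates \eqref{eq:uv}, computed along its own trajectory. Let $\tilde v^i_t$ be its projection onto the ball of radius $\alpha W_j$ about the origin. Set
\begin{equation}\label{eq:agg}
\hat v_t=\frac{\sum_ip_ie^{\hat X^i_t}\tilde v^i_t}{\sum_ip_ie^{\hat X^i_t}},\qquad
\hat X^i_t=\mu_j\sum_{s<t}\Big(2\ip{d^i_s}{r_{s|t}}-\frac{|d^i_s|D^i_s}{\beta}\Big),
\end{equation}
where $d^i_s=\hat v_s-\tilde v^i_s$, $D^i_s=\sum_{s'\le s}b_{s-s'}|d^i_{s'}|$ and $\mu_j=1/(32\alpha\beta W_j^2)$.

\medskip\noindent\textbf{Attenuation.}
Put $\gamma_1^2=\gopt^2+\delta/2$ and $\eta_j=\delta/(300\alpha^3\beta W_j^2)$, and set
\begin{equation}\label{eq:c}
\hat G_t=\sum_{s\le t}\big(\gamma_1^2|w_s|^2-|r_{s|t}|^2\big),\qquad
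c_t=\frac1{1+\eta_j\max\{\hat G_t,0\}} .
\end{equation}

\medskip\noindent\textbf{Control.}
Let $\bar c_j$ be the value of $c_t$ at the end of $I_j$, with $\bar c_0=1$, and let $S_j=\prod_{l<j}\bar c_l$. For $t\in I_j$ and $j\ge0$, the \emph{hedged controller} plays \eqref{eq:uv} with
\begin{equation}\label{eq:control}
v_t=c_tS_j(\K z)_t+(1-c_t^2)\hat v_t,\qquad z_t=c_tw_t/S_j .
\end{equation}
Every quantity here is available at time $t$. The signal $S_j(\K z)_t$ is what one obtains by driving $\K$ with $c_tw_t$ and multiplying its internal state by $\bar c_l$ at the end of each epoch $I_l$.

We now state our main result; the proof is in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\pi_1,\pi_2,\dots$ be a finite or countable family of causal policies, let $p_i>0$ with $\sum_ip_i=1$, and let $0<\delta\le\alpha^2$. For every disturbance $w$, the hedged controller satisfies
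\[
\Reg(w)\le(\gopt^2+\delta)\|w\|^2
\]
and, for every $i$,
\[
\Reg(w)\le\Reg_{\pi_i}(w)+\alpha\beta\Big(\frac{1700\,\alpha^2}{\delta}+200\log\frac1{p_i}\Big)\|w\|_\infty^2 .
\]
\end{theorem}

Taking the reference policies to be the classical designs gives the following consequence for regular systems.

\medskip
\emph{At any regret level above $\gopt$, one controller can match the $H_2$, $H_\infty$ and regret-optimal controllers on every bounded disturbance, up to a cost which does not grow with the horizon.}
\medskip

The proof uses only the expression $\|v-Nw\|^2$, so the theorem holds for every strictly upper block-triangular $N$. It treats $v^i$ as an arbitrary sequence, so the policies may use outside forecasts of any quality. Finally, $\K$ may be replaced by any linear controller of level $\gamma_0\le\alpha$, such as one found by bisection; then $\gamma_0$ replaces $\gopt$ throughout.

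\subsection{State-space form}
Suppose that $a_k$ is proportional to $\rho^k$. Put $E_t=B_{u,t}H_t^{-1/2}$, $\nu_t=\bar A_t^\top P_{t+1}B_{w,t}w_t$ and $\Psi_{t,s}=\bar A_{t-1}\cdots\bar A_{s+1}E_s$, so that $r_{s|t}=r_{s|t-1}+\Psi_{t,s}^\top\nu_t$. Let $Z_t$, $\chi_t$ and $\xi^i_t$ be the sums of $\Psi_{t,s}\Psi_{t,s}^\top$, $\Psi_{t,s}r_{s|t-1}$ and $\Psi_{t,s}d^i_s$ over the times $s<t$ in the current epoch. Within an epoch,
\begin{gather*}
Z_{t+1}=\bar A_tZ_t\bar A_t^\top+E_tE_t^\top,\qquad
\chi_{t+1}=\bar A_t(\chi_t+Z_t\nu_t)+E_t\hat v_t,\\
\xi^i_{t+1}=\bar A_t\xi^i_t+E_td^i_t,\qquad
D^i_t=\rho D^i_{t-1}+\alpha|d^i_t|,\\
\hat G_t=\hat G_{t-1}+\gamma_1^2|w_t|^2-|\hat v_t|^2-2\ip{\chi_t}{\nu_t}-\nu_t^\top Z_t\nu_t,\\
\hat X^i_{t+1}=\hat X^i_t+\mu_j\big(2\ip{d^i_t}{\hat v_t}+2\ip{\xi^i_{t+1}}{\nu_{t+1}}-|d^i_t|D^i_t/\beta\big).
\end{gather*}
All of these variables restart from zero in each epoch. For $M$ policies and fixed dimensions, the controller needs $O(MT)$ operations beyond those used to run $\K$ and the policies.

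\subsection{Data-dependent bounds, policy regret and competitive ratio}
The following consequences are proved in Appendix \ref{app:cor}. The first replaces energy by a measure of how far the disturbance is from periodic; $q=1$ corresponds to pathlength.

\begin{corollary}\label{cor:periodic}
For $0<\delta\le\alpha^2$, there is a causal controller which satisfies \eqref{eq:robust} and, for all $w$ and all integers $q\ge1$,
\[
\Reg(w)\le\beta^2\sum_{t=0}^{T-1}|w_t-w_{t-q}|^2+\alpha\beta\Big(\frac{1700\,\alpha^2}{\delta}+400\log(q+1)\Big)\|w\|_\infty^2 .
\]
\end{corollary}

Call a class $\{\pi_\theta\}$ \emph{$(d,L)$-parametric} if $\theta$ ranges over a subset of the unit ball of $\mathbb R^d$ and $|v^\theta_t-v^{\theta'}_t|\le L|\theta-\theta'|\,\|w\|_\infty$. Disturbance-action policies are an example. As in \cite{Xu}, we handle such classes by covering, which need not be computationally efficient.

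\begin{corollary}\label{cor:param}
For $0<\delta\le\alpha^2$ and any $(d,L)$-parametric class, there is a causal controller which satisfies \eqref{eq:robust} and
\[
\Reg(w)\le\inf_\theta\Reg_{\pi_\theta}(w)+C\alpha\beta\Big(\frac{\alpha^2}{\delta}+d\log\Big(1+\frac{2LT}{\alpha}\Big)\Big)\|w\|_\infty^2 ,
\]
where $C$ is an absolute constant.
\end{corollary}

\begin{corollary}\label{cor:cr}
Consider a $\Lambda$-regular system with $B_{w,t}=I$, and let $\mathrm{CR}_{\mathrm{opt}}$ be the optimal competitive ratio of a causal controller. For $0<\delta\le1$ and $\pi_i,p_i$ as in Theorem \ref{thm:main}, there is a causal controller such that, for all $w$ and $i$,
\begin{align*}
\cost(w,u)&\le(\mathrm{CR}_{\mathrm{opt}}+\delta)\min_{u'}\cost(w,u'),\\
\cost(w,u)&\le\cost(w,\pi_i(w))+C_\Lambda\big(1/\delta+\log(1/p_i)\big)\|w\|_\infty^2 ,
\end{align*}
where $C_\Lambda$ depends only on $\Lambda$. The same holds for a $(d,L)$-parametric class, with $d\log(2+LT^2)$ in place of $\log(1/p_i)$.
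\end{corollary}

\subsection{Control with predictions and delay}
Suppose that $u_t$ may depend on $w_0,\dots,w_{t+h}$. Subtract from $v_t$ the part of $(Nw)_t$ which is known at time $t$, relabel row $t$ as row $t+h$, and pad with zero rows and columns. The remaining matrix is strictly upper triangular. Theorem \ref{thm:main} then applies, with $a_{k+h}$ in place of $a_k$ and with $\gopt$ the optimal level for lookahead $h$.

Strictly causal control is the case $h=-1$, once the term of \eqref{eq:uv} involving $w_t$ has been moved into the diagonal of $N$. Input delay reduces to our setting by the state augmentation of \cite{GH20}.

\section{Lower bounds}
Call a system \emph{stationary} if its matrices do not depend on $t$, the terminal cost $Q_T$ is a stabilizing solution of the algebraic Riccati equation, and the resulting blocks $N_k=N_{s,s+k}$ are not all zero. We take $a_k=\|N_k\|$ for all $k\ge1$, so that $\alpha$ and $\beta$ do not depend on $T$. The system is \emph{scalar} if $x_t$, $u_t$ and $w_t$ are real numbers. In that case $N_k=N_1\rho^{k-1}$, where $\rho=\bar A$ and $0<|\rho|<1$.

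\begin{theorem}\label{thm:lower}
Fix a stationary system.
\begin{enumerate}
\item[(i)] There are constants $q$ and $C$ with the following property. For every $T$ there is a disturbance with $\|w\|_\infty\le1$ and $\sum_t|w_t-w_{t-q}|^2\le q$, on which every causal controller satisfying \eqref{eq:robust} with $\delta\ge0$ has
\[
\Reg(w)\ge C^{-1}\min\{T,1/\delta\}-C .
\]
\item[(ii)] Suppose that the system is scalar, $0<\delta\le\alpha^2/1000$ and $M\ge2$. For all sufficiently large $T$ there are $M$ causal policies such that every causal controller satisfying \eqref{eq:robust} has
\[
\sup_{\|w\|_\infty\le1}\Big(\Reg(w)-\min_i\Reg_{\pi_i}(w)\Big)\ge\frac{\alpha\beta}{1000}\Big(\frac{\alpha^2}{\delta}+\log M\Big).
\]
\item[(iii)] Suppose that the system is scalar. If linear causal controllers, one for each horizon $T$, satisfy $\Reg(w)\le\Reg_{H_2}(w)+o(T)\|w\|_\infty^2$ for all $w$, then
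\[
\sup_{w\neq0}\frac{\Reg(w)}{\|w\|^2}\ge(1+|\rho|)^2\gopt^2-o(1).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. On the disturbance in (i), every exactly regret-optimal controller has regret $\Omega(T)$, while the controller of Corollary \ref{cor:periodic} has regret $O(1/\delta)$. Part (ii) shows that Theorem \ref{thm:main}, with a uniform prior, has the optimal dependence on $\delta$, $M$, $\alpha$ and $\beta$. Part (iii) shows that nonlinearity is necessary.

\section{Conclusion}
An arbitrarily small relaxation of the optimal regret level allows a controller to match any given family of policies, at an additive cost which depends on the peak of the disturbance and not on its energy. We determined this cost up to an absolute constant in scalar stationary systems, and found its dependence on $\delta$ in all stationary systems. We have not optimized the numerical constants.

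Our controller needs the future system matrices, as does the regret-optimal controller. It would be interesting to know whether the same guarantees are possible when those matrices are revealed online, or when the controller sees only noisy measurements of the state.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Divide $N$, $\K$ and all actions $v$ by $\alpha$. This replaces $(\alpha,\beta,\delta,\gopt)$ by $(1,\beta/\alpha,\delta/\alpha^2,\gopt/\alpha)$. It leaves $\hat X^i_t$ and $c_t$ unchanged, and it divides both sides of both claims by $\alpha^2$. We may therefore assume that $\alpha=1$. Put $\epsilon=\delta/300$ and $\lambda_t=1-c_t^2$. Then
\[
\beta\ge1,\qquad\gopt\le1,\qquad\epsilon\le\tfrac1{300},\qquad
\gamma_1^2=\gopt^2+150\epsilon\le\tfrac32,\qquad\eta_j=\frac{\epsilon}{\beta W_j^2}.
\]

The case $w=0$ is trivial. Fix $w\ne0$, with epochs $I_0,\dots,I_J$. For $s\in I_j$, split $(Nw)_s=y_s+h_s$, where
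\[
y_s=\sum_{t\in I_j,\,t>s}N_{s,t}w_t,\qquad h_s=\sum_{t>\max I_j}N_{s,t}w_t ,
\]
and put $r_s=\hat v_s-y_s$. Note that $r_s=\lambda_s=0$ on $I_0$. For $s\le t$ in $I_j$,
\begin{equation}\label{eq:sizes}
|y_s|,\,|\hat v_s|\le W_j,\qquad|r_s|,\,|r_{s|t}|,\,|d^i_s|\le2W_j,\qquad|r_s-r_{s|t}|\le b_{t-s}W_j .
\end{equation}
We have $W_j>2W_{j-1}$ and $W_J\le2\|w\|_\infty$, and \eqref{eq:cut} gives $\sum_{s\in I_j}|h_s|\le\beta\|w\|_\infty$. Hence
\begin{equation}\label{eq:geom}
\sum_jW_j^2\le\tfrac{16}3\|w\|_\infty^2,\qquad\sum_jW_j\sum_{s\in I_j}|h_s|\le4\beta\|w\|_\infty^2 .
\end{equation}

\subsection{Aggregation}
\begin{lemma}\label{lem:agg}
For every $i$, we have $\|r\|^2\le\Reg_{\pi_i}(w)+\beta\big(16+171\log(1/p_i)\big)\|w\|_\infty^2$.
\end{lemma}
\begin{proof}
We first claim that for real $U,V$ with $\upsilon=|U|+|V|\le1/4$,
\begin{equation}\label{eq:exp}
e^{U+V-2\upsilon|V|}\le e^U+V .
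\end{equation}
By the mean value theorem, $e^{U+V}-e^U-V\le|V|(e^\upsilon-1)$. Also $e^{U+V}\ge e^{-\upsilon}$ and $e^\upsilon(e^\upsilon-1)\le\frac32\upsilon$. Therefore $e^U+V\ge e^{U+V}(1-\frac32\upsilon|V|)$. The claim follows because $1-x\ge e^{-4x/3}$ on $[0,1/4]$.

Fix an epoch $I_j=[t_0,t_1]$ with $j\ge1$, and write $W=W_j$ and $\mu=\mu_j$. Define
\[
X^i_t=\mu\sum_{s=t_0}^t\Big(2\ip{d^i_s}{r_s}-\frac{|d^i_s|D^i_s}{\beta}\Big),\qquad X^i_{t_0-1}=0 .
\]
These exponents, like those in \eqref{eq:agg}, are bounded uniformly in $i$, so all sums over $i$ converge.

For a given $t$, put $U^i=X^i_{t-1}-\hat X^i_t$ and $V^i=2\mu\ip{d^i_t}{r_t}$. By \eqref{eq:sizes},
\[
|U^i|\le2\mu W\sum_{s=t_0}^{t-1}b_{t-s}|d^i_s|,\qquad|V^i|\le4\mu W|d^i_t| .
\]
Thus $\upsilon^i=|U^i|+|V^i|\le4\mu WD^i_t\le8\mu\beta W^2=1/4$. Moreover,
\[
2\upsilon^i|V^i|\le32\mu^2W^2|d^i_t|D^i_t=\mu|d^i_t|D^i_t/\beta .
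\]
Applying \eqref{eq:exp},
\[
\sum_ip_ie^{X^i_t}\le\sum_ip_ie^{\hat X^i_t}\big(e^{U^i}+V^i\big)=\sum_ip_ie^{X^i_{t-1}},
\]
where the equality holds because $\sum_ip_ie^{\hat X^i_t}d^i_t=0$ by \eqref{eq:agg}. It follows that $X^i_{t_1}\le\log(1/p_i)$.

Young's inequality gives $\sum_s|d^i_s|D^i_s\le\beta\sum_s|d^i_s|^2$. Also $2\ip{d^i_s}{r_s}-|d^i_s|^2=|r_s|^2-|\tilde v^i_s-y_s|^2$. Hence
\[
\sum_{s\in I_j}|r_s|^2\le\sum_{s\in I_j}|\tilde v^i_s-y_s|^2+32\beta W_j^2\log(1/p_i).
\]

It remains to undo the projection. The point $y_s$ lies in the ball of radius $W_j$, so $|\tilde v^i_s-y_s|$ is at most both $2W_j$ and $|v^i_s-(Nw)_s|+|h_s|$. These two bounds imply
\[
|\tilde v^i_s-y_s|^2\le|v^i_s-(Nw)_s|^2+4W_j|h_s| .
\]
Sum over the epochs and apply \eqref{eq:geom}.
\end{proof}

\subsection{Blending}
We first show that $c_t$ changes slowly within an epoch. Let $I_j=[t_0,t_1]$ with $j\ge1$, and interpret $\hat G_{t_0-1}$ as $0$. For $t_0\le s<t\le t_1$, we have $\big||r_{s|t}|^2-|r_{s|t-1}|^2\big|\le4a_{t-s}W_j^2$. Also $\big|\gamma_1^2|w_t|^2-|\hat v_t|^2\big|\le\frac32W_j^2$. Therefore
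\begin{equation}\label{eq:Gstep}
|\hat G_t-\hat G_{t-1}|\le6W_j^2 .
\end{equation}
Put $\kappa=6\epsilon/\beta$. For $s\le t$ in $I_j$, it follows from \eqref{eq:c} that
\begin{equation}\label{eq:slow}
|c_t-c_s|=c_tc_s\Big|\frac1{c_t}-\frac1{c_s}\Big|\le\kappa(t-s)c_t,\qquad
0\le1-c_t\le\frac1{c_t}-1\le\kappa(t-t_0+1).
\end{equation}
These bounds hold trivially on $I_0$. We write $cw$ for the signal $(c_tw_t)_t$.

\begin{lemma}\label{lem:blend}
The hedged controller satisfies
\[
\Reg(w)\le(\gopt^2+40\epsilon)\|cw\|^2+\sum_s\lambda_s|r_s|^2+2\sum_s\lambda_s|r_s||h_s| .
\]
\end{lemma}
\begin{proof}
For $s\in I_j$, define
\[
\tilde g_s=S_j(\K z)_s-\sum_{t\in I_j,\,t>s}N_{s,t}c_tw_t,\qquad
\tilde h_s=\sum_{l>j}\frac{S_l}{S_{j+1}}\sum_{t\in I_l}N_{s,t}c_tw_t .
\]

\emph{Step 1: the guarantee of $\K$.} We claim that
\begin{equation}\label{eq:base}
\sum_j\sum_{s\in I_j}\Big(|\tilde g_s|^2-2\bar c_j\ip{\tilde g_s}{\tilde h_s}+|\tilde h_s|^2\Big)\le\gopt^2\|cw\|^2 .
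\end{equation}
Let $z^l$ agree with $z$ through epoch $I_l$ and vanish afterwards, and put $f^l=(\K-N)z^l$. Let $\theta_l=S_l^2-S_{l+1}^2$ for $l<J$, and let $\theta_J=S_J^2$. These weights are nonnegative and $\sum_{l\ge j}\theta_l=S_j^2$. Hence
\[
\sum_l\theta_l\|f^l\|^2\le\gopt^2\sum_l\theta_l\|z^l\|^2=\gopt^2\|cw\|^2 .
\]
Fix $s\in I_j$. By causality, $(\K z^l)_s=(\K z)_s$ for all $l\ge j$. In particular, $f^j_s=\tilde g_s/S_j$. If $j<J$, then also
\[
\sum_{l>j}\frac{\theta_l}{S_{j+1}^2}f^l_s
=\frac{\tilde g_s}{S_j}-\sum_{l>j}\frac{S_l^2}{S_{j+1}^2}\sum_{t\in I_l}N_{s,t}z_t
=\frac{\tilde g_s}{S_j}-\frac{\tilde h_s}{S_{j+1}} .
\]
The weights on the left sum to one, so Jensen's inequality gives
\[
\sum_{l\ge j}\theta_l|f^l_s|^2\ge(1-\bar c_j^2)|\tilde g_s|^2+|\bar c_j\tilde g_s-\tilde h_s|^2 .
\]
The right side is the summand in \eqref{eq:base}. If $j=J$, then $\tilde h_s=0$ and the summand equals $\theta_J|f^J_s|^2$. Summing over $s$ proves \eqref{eq:base}.

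Young's inequality gives $\|\tilde h\|\le\|cw\|$. The summand in \eqref{eq:base} is at least $|\tilde g_s-\bar c_j\tilde h_s|^2$, so we also have $\|\tilde g\|\le2\|cw\|$.

\emph{Step 2: the actual error.} For $s\in I_j$, put $g_s=S_j(\K z)_s-c_sy_s$. By \eqref{eq:control},
\[
v_s-(Nw)_s=c_sg_s+\lambda_sr_s-h_s .
\]
Since $c_s^2+\lambda_s=1$, Cauchy--Schwarz gives $|c_sg_s+\lambda_sr_s|^2\le|g_s|^2+\lambda_s|r_s|^2$. Therefore
\begin{equation}\label{eq:expand}
\Reg(w)\le\Phi(g,h)^2+\sum_s\lambda_s|r_s|^2+2\sum_s\lambda_s|r_s||h_s|,
\end{equation}
where
\[
\Phi(g,h)^2=\sum_s\big(|g_s|^2-2c_s\ip{g_s}{h_s}+|h_s|^2\big).
\]
Because $0<c_s\le1$, the function $\Phi$ is a seminorm on pairs of signals, and $\Phi(g,h)^2\le\sum_s(|g_s|+|h_s|)^2$.

\emph{Step 3: comparison.} For $s\in I_j$,
\[
g_s-\tilde g_s=\sum_{t\in I_j,\,t>s}(c_t-c_s)N_{s,t}w_t,\qquad
h_s-\tilde h_s=\sum_{l>j}\sum_{t\in I_l}\Big(\frac1{c_t}-\frac{S_l}{S_{j+1}}\Big)N_{s,t}c_tw_t .
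\]
For $t\in I_l$ with $l>j$, the second part of \eqref{eq:slow} gives
\[
0\le\frac1{c_t}-\frac{S_l}{S_{j+1}}\le\Big(\frac1{c_t}-1\Big)+\sum_{j<l'<l}(1-\bar c_{l'})\le\kappa(t-\max I_j)\le\kappa(t-s).
\]
Put $F_s=\kappa\sum_{t>s}(t-s)a_{t-s}|c_tw_t|$. Young's inequality gives $\|F\|\le\kappa\beta\|cw\|=6\epsilon\|cw\|$. The preceding displays and the first part of \eqref{eq:slow} show that
\[
|g_s-\tilde g_s|+|h_s-\tilde h_s|\le F_s .
\]
Moreover, $|\bar c_j-c_s|\le\kappa(\max I_j-s)$, and only times $t>\max I_j$ contribute to $\tilde h_s$. So $|\bar c_j-c_s||\tilde h_s|\le F_s$ as well. By \eqref{eq:base},
\[
\Phi(\tilde g,\tilde h)^2\le\gopt^2\|cw\|^2+2\|\tilde g\|\|F\|\le(\gopt^2+24\epsilon)\|cw\|^2 .
\]
The triangle inequality for $\Phi$ now gives
\[
\Phi(g,h)^2\le\Big(\sqrt{\gopt^2+24\epsilon}+6\epsilon\Big)^2\|cw\|^2\le(\gopt^2+40\epsilon)\|cw\|^2,
\]
where we used $\gopt\le1$ and $\epsilon\le1/300$. Substitute this into \eqref{eq:expand}.
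\end{proof}

\subsection{The two regret bounds}
Fix an epoch $I_j=[t_0,t_1]$ with $j\ge1$, and define
\[
G_t=\sum_{s=t_0}^t\big(\gamma_1^2|w_s|^2-|r_s|^2\big),\qquad
\omega(x)=\big(1+\eta_j\max\{x,0\}\big)^{-2},
\]
with $G_{t_0-1}=0$. Then $c_t^2=\omega(\hat G_t)$, and both $\omega$ and $\log\omega$ are $2\eta_j$-Lipschitz. By \eqref{eq:sizes},
\begin{equation}\label{eq:GG}
|G_t-\hat G_t|\le4\beta W_j^2,\qquad|G_t-G_{t-1}|\le4W_j^2 .
\end{equation}
Let $\bar\omega_t$ be the average of $\omega$ over the segment from $G_{t-1}$ to $G_t$, or its value there if the segment is a point. Every point of the segment is within $8\beta W_j^2=8\epsilon/\eta_j$ of $\hat G_t$. Hence, for $t,\tau\in I_j$,
\begin{equation}\label{eq:omega}
e^{-16\epsilon}\le\frac{\bar\omega_t}{c_t^2}\le e^{16\epsilon},\qquad
|\bar\omega_t-c_t^2|\le16\epsilon,\qquad
\sum_{t=t_0}^\tau\bar\omega_t(G_t-G_{t-1})=\int_0^{G_\tau}\omega .
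\end{equation}

\begin{proof}[Proof of the bound against $\pi_i$]
The integral in \eqref{eq:omega} is at most $1/\eta_j$. Taking $\tau=t_1$, we obtain
\[
e^{-16\epsilon}\gamma_1^2\sum_{t\in I_j}c_t^2|w_t|^2\le e^{16\epsilon}\sum_{t\in I_j}c_t^2|r_t|^2+\frac1{\eta_j}.
\]
Multiply by $e^{-16\epsilon}$, and note that $e^{-32\epsilon}\gamma_1^2\ge\gamma_1^2-48\epsilon\ge\gopt^2+40\epsilon$. Summing over $j$ and applying Lemma \ref{lem:blend} and \eqref{eq:geom},
\[
\Reg(w)\le\|r\|^2+\sum_{j\ge1}\frac1{\eta_j}+2\sum_s|r_s||h_s|
\le\|r\|^2+\beta\Big(\frac{1600}{\delta}+16\Big)\|w\|_\infty^2 .
\]
Lemma \ref{lem:agg} and $\delta\le1$ complete the proof.
\end{proof}

\begin{proof}[Proof of the energy bound]
Since $\gopt^2+40\epsilon\le\gamma_1^2$, Lemma \ref{lem:blend} gives
\begin{equation}\label{eq:budget}
\Reg(w)\le\gamma_1^2\|w\|^2-\sum_s\lambda_s\big(\gamma_1^2|w_s|^2-|r_s|^2\big)+2\sum_s\lambda_s|r_s||h_s| .
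\end{equation}
We show that the savings in the first sum pay for the second sum, up to $O(\epsilon)\|w\|^2$. Epochs on which $\lambda$ vanishes contribute to neither sum, and we ignore them. In any other epoch $I_j=[t_0,t_1]$, let $\tau_j$ be the last time with $\lambda_{\tau_j}>0$, and put $\lambda_j^*=1-\omega(G_{\tau_j})$.

\emph{The savings.} Since $\hat G_{\tau_j}>0$, the signal $(r_{s|\tau_j})_{t_0\le s\le\tau_j}$ has norm at most $\gamma_1\|w_{[t_0,\tau_j]}\|$. Since $\|N\|\le1$, it differs from $(r_s)_{t_0\le s\le\tau_j}$ by at most $\|w_{(\tau_j,t_1]}\|$ in norm. By Cauchy--Schwarz,
\begin{equation}\label{eq:rsmall}
\sum_{s=t_0}^{\tau_j}|r_s|^2\le(\gamma_1^2+1)\|w_{I_j}\|^2\le\tfrac52\|w_{I_j}\|^2 .
\end{equation}
In particular, $\sum_{s=t_0}^{\tau_j}|G_s-G_{s-1}|\le4\|w_{I_j}\|^2$. By \eqref{eq:omega},
\begin{equation}\label{eq:savings}
\sum_{s\in I_j}\lambda_s(G_s-G_{s-1})\ge\int_0^{G_{\tau_j}}(1-\omega)-64\epsilon\|w_{I_j}\|^2
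\ge\frac{(\lambda_j^*)^2}{4\eta_j}-64\epsilon\|w_{I_j}\|^2 .
\end{equation}
The last inequality holds because $1-\omega$ is nonnegative, is $2\eta_j$-Lipschitz, vanishes on $(-\infty,0]$, and equals $\lambda_j^*$ at $G_{\tau_j}$.

\emph{The effect of later epochs.} Let $s\in[t_0,\tau_j]$ and $t>t_1$. By \eqref{eq:Gstep} and \eqref{eq:GG},
\[
\lambda_s\le\lambda_j^*+2\eta_j|\hat G_s-G_{\tau_j}|\le\lambda_j^*+8\epsilon+12\epsilon(t-s)/\beta .
\]
Write $\sum'$ for the sum over all such triples $(j,s,t)$. Each pair $(s,t)$ occurs at most once, and
\[
2\sum_s\lambda_s|r_s||h_s|\le2\sum\nolimits'\lambda_j^*a_{t-s}|r_s||w_t|
+2\sum\nolimits'\Big(8\epsilon+\frac{12\epsilon(t-s)}{\beta}\Big)a_{t-s}|r_s||w_t| .
\]
The kernel in the last sum has total mass $20\epsilon$. By Young's inequality and \eqref{eq:rsmall}, the last term is at most $40\sqrt{5/2}\,\epsilon\|w\|^2\le64\epsilon\|w\|^2$. For the first term, we use
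\[
2\lambda_j^*|r_s||w_t|\le4\lambda_j^*W_j|w_t|\le\frac{(\lambda_j^*)^2W_j^2}{4\epsilon}+16\epsilon|w_t|^2 .
\]
For fixed $j$, the weights $a_{t-s}$ sum to at most $\beta$, by \eqref{eq:cut}. For fixed $t$, they sum to at most $1$. Since $\beta W_j^2/\epsilon=1/\eta_j$, we conclude that
\begin{equation}\label{eq:exposure}
2\sum_s\lambda_s|r_s||h_s|\le\sum_j\frac{(\lambda_j^*)^2}{4\eta_j}+80\epsilon\|w\|^2 .
\end{equation}

Substitute \eqref{eq:savings} and \eqref{eq:exposure} into \eqref{eq:budget}. The terms involving $\lambda_j^*$ cancel, and
\[
\Reg(w)\le(\gamma_1^2+144\epsilon)\|w\|^2=(\gopt^2+294\epsilon)\|w\|^2\le(\gopt^2+\delta)\|w\|^2 .\qedhere
\]
\end{proof}

\section{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:periodic}]
Let $\pi_q$ forecast the disturbance by repeating its last $q$ values:
\[
v^q_t=\sum_{k=1}^{T-1-t}N_{t,t+k}\,w_{t+k-q\lceil k/q\rceil} .
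\]
By telescoping, the error in the forecast of $w_{t+k}$ has norm at most $\sum_{l=1}^k|w_{t+l}-w_{t+l-q}|$. Hence
\[
|v^q_t-(Nw)_t|\le\sum_{l=1}^{T-1-t}b_{l-1}|w_{t+l}-w_{t+l-q}| .
\]
Young's inequality gives $\Reg_{\pi_q}(w)\le\beta^2\sum_t|w_t-w_{t-q}|^2$. Apply Theorem \ref{thm:main} with $p_q=1/(q(q+1))$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:param}]
The parameter set contains an $\alpha/(LT)$-net with at most $(1+2LT/\alpha)^d$ points. Apply Theorem \ref{thm:main} to this net with the uniform prior, and fix $\theta$.

If $\Reg_{\pi_\theta}(w)\ge2\alpha^2T\|w\|_\infty^2$, then \eqref{eq:robust} already gives $\Reg(w)\le\Reg_{\pi_\theta}(w)$. Otherwise, the nearest net point $\theta'$ satisfies $\|v^\theta-v^{\theta'}\|\le\alpha\|w\|_\infty/\sqrt T$. Lemma \ref{lem:identity} and the triangle inequality then give $\Reg_{\pi_{\theta'}}(w)\le\Reg_{\pi_\theta}(w)+4\alpha^2\|w\|_\infty^2$.
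\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cr}]
Throughout, $C$ denotes constants which depend only on $\Lambda$, and $\rho$ is as in Section \ref{sec:memory}. Write $\min_u\cost(w,u)=w^\top Ow$. Since $w_t=x_{t+1}-A_tx_t-B_{u,t}u_t$, we have $\|w\|^2\le C\cost(w,u)$ for every $u$. Thus $O\succeq C^{-1}I$.

As in \cite{GHcomp}, factor $O=\Delta^\top\Delta$ with $\Delta$ block lower triangular. Then $\|\Delta^{-1}\|\le C$. Let $N'$ be the strictly upper-triangular part of $N\Delta^{-1}$, and put
\[
w'=\Delta w,\qquad v'=v-(N\Delta^{-1}-N')w' .
\]
This change of variables preserves causality in both directions. It gives $\Reg(w)=\|v'-N'w'\|^2$ and $\min_u\cost(w,u)=\|w'\|^2$. The optimal squared level for $N'$ is therefore $\mathrm{CR}_{\mathrm{opt}}-1$.

It remains to bound the constants in Theorem \ref{thm:main} for $N'$. For $t>s$,
\[
\|N'_{s,t}\|=\Big\|\sum_{t'\ge t}N_{s,t'}(\Delta^{-1})_{t',t}\Big\|\le C\rho^{t-s},
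\]
so we may take $1\le\alpha'\le\beta'\le C$.

Let $\mathcal T$ be the map from $w$ to the weighted states $Q_t^{1/2}x_t$ and inputs $R_t^{1/2}u_t$ under the $H_2$ controller $v=0$. By Lemma \ref{lem:identity}, $O=\mathcal T^\top\mathcal T-N^\top N$. Both $\mathcal T$ and $N$ are triangular, with blocks of norm at most $C\rho^{|t-s|}$. Hence $\|O_{t,s}\|\le C\rho^{|t-s|}$. Since $\Delta=\Delta^{-\top}O$ and $\Delta^{-\top}$ is upper triangular, for $t\ge s$ we have
\[
\|\Delta_{t,s}\|\le\|\Delta^{-1}\|\sum_{t'\ge t}\|O_{t',s}\|\le C\rho^{t-s}.
\]
Thus $\|w'\|_\infty\le C\|w\|_\infty$, and both bounds follow from Theorem \ref{thm:main}.

For a parametric class, note that the change of variables preserves differences between actions, and that $\|w\|_\infty\le C\sqrt T\|w'\|_\infty$. Apply Corollary \ref{cor:param} to $N'$ with Lipschitz constant $C\sqrt TL$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

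\begin{proof}[Proof of (i)]
The blocks $N_k$ decay geometrically, so the Hankel operator $\Gamma=(N_{k+l})_{k\ge0,\,l\ge1}$ is compact. Let $\sigma>0$ be its norm, and choose unit vectors with $\Gamma\varphi=\sigma\psi$ and $\Gamma^\top\psi=\sigma\varphi$. These equations show that $\varphi$ and $\psi$ decay geometrically. Put $\|\psi\|_1=\sum_k|\psi_k|$. Up to the order of its rows, each $\Gamma_\tau$ is a submatrix of $\Gamma$, so $\gopt\le\sigma$.

Choose a $q$-periodic sequence $\bar w$ with $|\bar w_t|\le1$ such that
\[
m_\tau=\sum_{l\ge1}\ip{\varphi_l}{\bar w_{\tau+l}}
\]
is not identically zero. The periodic extension of $\varphi_1,\dots,\varphi_q$ works for large $q$. Let $m>0$ be the root mean square of $m_\tau$ over a period. Put $t_0=\lfloor T/2\rfloor$, and let $w_t=\bar w_t$ for $t\ge t_0$ and $w_t=0$ otherwise. Then $\sum_t|w_t-w_{t-q}|^2\le q$.

Let $e=v-Nw$ be the error of the controller on $w$. Let $n\le T/4$ be a multiple of $q$, and fix $\tau\in[t_0,t_0+n)$. Define the truncated vectors
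\[
\psi^\tau=(\psi_{\tau-s})_{0\le s\le\tau},\qquad\varphi^\tau=(\varphi_{t-\tau})_{\tau<t<T},
\]
which have norm at most one. We write $\varepsilon_T$ for quantities which are exponentially small in $T$, uniformly in $\tau$, $n$, $\delta$ and the controller. By geometric decay,
\[
\sigma_\tau:=\ip{\psi^\tau}{\Gamma_\tau\varphi^\tau}=\sigma+\varepsilon_T,\qquad
\ip{\psi^\tau}{\Gamma_\tau w_{>\tau}}=\sigma m_\tau+\varepsilon_T .
\]

The number $Y_\tau=\ip{\psi^\tau}{e_{\le\tau}+\Gamma_\tau w_{>\tau}}$ depends only on $w_0,\dots,w_\tau$. Replace the rest of the disturbance by $x\varphi^\tau$, where $x\in\mathbb R$. The guarantee \eqref{eq:robust} for this new disturbance implies
\[
(Y_\tau-x\sigma_\tau)^2\le(\sigma^2+\delta)(n+x^2)\qquad\text{for all }x .
\]
Taking the discriminant in $x$ gives $Y_\tau^2\le(\sigma^2+\delta-\sigma_\tau^2)n$. On the original disturbance, we therefore have
\[
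|\ip{\psi^\tau}{e_{\le\tau}}|\ge\sigma|m_\tau|-\sqrt{\delta n}-\varepsilon_T .
\]
Take the $\ell_2$ norm over the $n$ values of $\tau$. By Young's inequality,
\[
\|\psi\|_1\|e\|\ge\sqrt n\,\big(\sigma m-\sqrt{\delta n}\big)-\varepsilon_T .
\]
Consequently,
\begin{equation}\label{eq:lb}
\Reg(w)\ge\frac{n\sigma^2m^2}{4\|\psi\|_1^2}-\varepsilon_T\qquad\text{whenever }\delta n\le\frac{\sigma^2m^2}4 .
\end{equation}
Take $n$ to be the largest multiple of $q$ not exceeding $\min\{T/4,\ \sigma^2m^2/(4\delta)\}$.
\end{proof}

\begin{proof}[Proof of (ii)]
In the scalar case,
\[
\alpha=\frac{|N_1|}{1-|\rho|},\qquad\beta=\frac{\alpha}{1-|\rho|},\qquad\sigma=\frac{\alpha}{1+|\rho|},\qquad
\sum_{k\ge0}b_k^2=\frac{\alpha\beta}{1+|\rho|}.
\]
We may take $\varphi_l=\sqrt{1-\rho^2}\,\rho^{l-1}$, and then $|\psi_k|=|\varphi_{k+1}|$. Let $\bar w_t=(\operatorname{sign}\rho)^t$. Then $m_\tau^2=\|\psi\|_1^2=(1+|\rho|)\beta/\alpha$ for every $\tau$. So \eqref{eq:lb} holds for all integers $n\le T/4$, and $\sigma^2m^2\ge\alpha\beta/2$.

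Choose $n=\lfloor\alpha\beta/(8\delta)\rfloor\ge\alpha\beta/(16\delta)$. Since $\sigma\ge\alpha/2$, for large $T$ we obtain
\[
\Reg(w)\ge\frac{\alpha^3\beta}{256\,\delta}-\varepsilon_T .
\]
Let $\pi_1$ play $v_t=\sum_{t'>t}N_{t,t'}(\operatorname{sign}\rho)^{t'-t}w_t$. On $w$ it makes no error from time $t_0$ onwards, so
\[
\Reg_{\pi_1}(w)\le\sum_kb_k^2\le\alpha\beta\le\frac{\alpha^3\beta}{1000\,\delta}.
\]
For large $T$, the regret of the controller therefore exceeds that of $\pi_1$ by at least $\alpha^3\beta/(400\delta)$.

Next let $K=\lfloor\log_2(M-1)\rfloor$. Take $K$ consecutive blocks of length $\ell$ starting at $t_0$, and let $w^l$ be the restriction of $\bar w$ to block $l$. For each of the $2^K$ disturbances $\sum_l\pm w^l$, include the policy which always plays the fixed sequence $v=N\sum_l\pm w^l$. This policy is causal and has zero regret on that disturbance. Together with $\pi_1$ we have at most $M$ policies, and we repeat $\pi_1$ if necessary.

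Draw the signs independently and uniformly. The action $v_s$ is independent of the signs of the blocks which start after time $s$. Hence the expected regret is at least
\[
\sum_{l=1}^K\ \sum_{s\text{ before block }l}|(Nw^l)_s|^2 .
\]
As $\ell$ and $T$ grow, each inner sum tends to $\sum_kb_k^2\ge\alpha\beta/2$. So for large $T$, some choice of signs gives an excess regret of at least $K\alpha\beta/3$.

The supremum in (ii) is at least the average of our two bounds, which is $\alpha\beta\big(\alpha^2/(800\delta)+K/6\big)$. The claim follows because $\log M\le K+1$ and $\alpha^2/\delta\ge1000$.
\end{proof}

\begin{proof}[Proof of (iii)]
A linear causal controller has the form $v=\mathcal Lw$ with $\mathcal L$ lower triangular, and the $H_2$ controller is $v=0$. Let the $w_t$ be independent uniform signs. Since $\mathcal L$ and $N$ have disjoint supports,
\[
\mathbb E\big[\Reg(w)-\Reg_{H_2}(w)\big]=\|\mathcal L-N\|_F^2-\|N\|_F^2=\|\mathcal L\|_F^2 .
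\]
The hypothesis therefore gives $\|\mathcal L\|_F^2=o(T)$.

Fix $\ell$. Among $\lfloor T/\ell\rfloor$ disjoint $\ell\times\ell$ diagonal blocks of $\mathcal L$, one has norm $o(1)$. The corresponding blocks of $N$ all equal the same matrix $N^{(\ell)}$. Thus $\|\mathcal L-N\|\ge\|N^{(\ell)}\|-o(1)$. Testing on $\bar w$ shows that $\|N^{(\ell)}\|\to\alpha$ as $\ell\to\infty$. Finally, $\alpha=(1+|\rho|)\sigma\ge(1+|\rho|)\gopt$.
\end{proof}

\end{document}
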